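# Polynomial-Time Boltzmann Sampling for Identical Particles with Weakly Convex Energies on a Torus of Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling a Boltzmann distribution from its energy alone takes exponentially many evaluations in general. We show that this changes when the particles are identical. Consider $n$ particles on the $k$-dimensional unit torus, with an energy that is invariant under relabelling and has curvature at least $-L$. For all fixed $k$ and $L\ge1$, we sample to total variation error $\epsilon$, and compute the free energy to additive error $\epsilon$, in time $n^{O_k(L^{k/2})}\epsilon^{-O(1)}$. The energy is a black box and may be non-smooth, many-body and at a phase transition. The algorithm combines noised energies with an iteratively refined replay buffer. Its exponent has the optimal order: $n^{m/2-o(1)}$ queries are necessary, where $m$ counts the nonzero Laplace eigenvalues of the torus below $L$. In this class the distribution at any fixed positive noise level can be learned in polynomial time, whereas learning the clean distribution takes $\exp(n^{\Omega(1)})$ evaluations.

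## 1 Introduction

Many computations in statistical physics and molecular modelling reduce to sampling from $\mu\propto e^{-\mathcal E}$ when only the energy $\mathcal E$ is available. Neural samplers such as iDEM (Akhound-Sadegh et al., 2024) and NEM and BNEM (OuYang et al., 2026) approach this problem through Gaussian noise. They alternate between noising a replay buffer and denoising it, and the latter two estimate the energies of the noised distributions.

No such method can be efficient for every smooth energy, since the worst case needs exponentially many queries (Ge et al., 2018; He & Zhang, 2025). However, the largest benchmarks of OuYang et al. consist of identical particles, and those authors prove that their noised energy estimator inherits this symmetry. Symmetry is usually treated as an aid to network design. We ask whether it changes the complexity of the sampling problem.

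It does. Once unlabelled particles have been noised, they are distributed roughly like independent draws from a smooth density, which we call the profile. One round of noising and denoising contracts all but $O_k(L^{k/2})$ directions in the space of profiles. The other directions can be guessed a few bits at a time, and the noised energy then gives the guesses their correct weights.

Our contributions concern permutation-invariant energies on the unit torus with curvature at least $-L$.

- For fixed $k$ and $L$, we sample and compute the free energy in polynomial time from energy values alone (Theorem 1). We assume no mixing condition, pair structure or mean-field limit.
- For fixed $k$ and $L$, a polynomial-size buffer represents the noised distributions at all noise variances of at least $1/(2L)$ (Corollary 6). The clean distribution cannot be learned from polynomially many evaluations in any dimension $k$ (Theorem 7). So Theorem 1 cannot be obtained by first fitting a surrogate for $\mu$.
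- The order $L^{k/2}$ of the exponent, which is Weyl's eigenvalue count, is optimal (Theorem 8).
- When $L$ ranges from a large constant to $n^{2/k}$, the logarithm of the complexity is $L^{k/2}$ up to a power of $\log n$. Without symmetry, a large constant $L$ already forces $e^{\Omega(n)}$ queries (Theorem 9).

## 2 Preliminary

Let $\mathbb T=\mathbb R^k/\mathbb Z^k$, $n\ge2$ and $d=nk$. We identify functions on $\mathbb T^n$ with periodic functions on $\mathbb R^d$. The target is
$$\mu(x)=e^{-\mathcal E(x)}/Z,\qquad Z=\int_{\mathbb T^n}e^{-\mathcal E}.$$
For $L\ge1$, let $\mathcal F_n(L)$ be the class of energies such that

1. $\mathcal E(x_{\pi(1)},\dots,x_{\pi(n)})=\mathcal E(x_1,\dots,x_n)$ for every permutation $\pi$;
2. $\mathcal E(x)+\frac L2|x|^2$ is convex on $\mathbb R^d$ (weak convexity).

With $L$ independent of $n$, this class contains the mean-field energies $\beta[\sum_iV(x_i)+\frac1n\sum_{i,j}W(x_i,x_j)]$ for $C^2$ potentials and any fixed $\beta$. It also contains their many-body analogues and the pooled networks $nF(\frac1n\sum_i\psi(x_i))$ with $F,\psi\in C^2$. It is closed under pointwise maxima.

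An algorithm **$\epsilon$-solves** $\mathcal E$ if it outputs a sample whose law is within total variation (TV) distance $\epsilon$ of $\mu$, and a number within $\epsilon$ of $\log Z$ with probability at least $1-\epsilon$. We count time in real arithmetic. Energy evaluations, uniform and Gaussian random numbers, elementary functions, and values and box integrals of periodic Gaussians have unit cost. Constants $C,c$ depend only on $(k,L)$, constants $C_k,c_k$ only on $k$, and $C_0$ is absolute.

**Noised energies.** Let $\varphi_u$ be the density of $\mathcal N(0,uI_k)$ modulo $\mathbb Z^k$. Following OuYang et al., define
$$\mathcal E_u(y)=-\log\mathbb E\,e^{-\mathcal E(y+\sqrt u\,\xi)},\qquad p_u=e^{-\mathcal E_u}/Z=\mu*\varphi_u^{\otimes n},$$
where $\xi$ is standard Gaussian. We fix
$$t=\frac1{2L},\qquad s=\frac t2 .$$
The denoising kernel $D_y$ is the law of $X\sim\mu$ given $X+\sqrt t\,\xi=y$. It is the projection to $\mathbb T^n$ of the density proportional to $e^{-\mathcal E(x)-L|x-y|^2}$ on $\mathbb R^d$, which is $L$-strongly log-concave.

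Periodicity and weak convexity bound each partial derivative of $\mathcal E$ by $L/2$ in absolute value. This density is therefore concentrated on a known ball of polynomial radius, on which its logarithm has a polynomial Lipschitz constant. Log-concave sampling and integration from function values (Lovász & Vempala, 2006) give the following.

**Fact.** In time $\mathrm{poly}(d,L,1/\epsilon,\log(1/\gamma))$ one can sample within TV distance $\epsilon$ of $D_y$, and compute $\mathcal E_t(y)$ to within $\epsilon$ with probability $1-\gamma$.

We use this estimator in place of the plain Monte Carlo average of NEM. The remaining difficulty is to sample from $p_t$, which can still be multimodal.

## 3 Methods

We address two questions.

- **(Q1)** Can a proposal that covers $p_t$ be found in polynomial time?
- **(Q2)** How much of the work can be amortized over many samples?

The following theorem answers Q1. The algorithms are given in full in Appendix A.

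**Theorem 1.** *Fix $k\ge1$ and $L\ge1$. There is a randomized algorithm that, for all $n\ge2$ and $\epsilon\in(0,\frac12]$, $\epsilon$-solves every $\mathcal E\in\mathcal F_n(L)$ from values of $\mathcal E$ in expected time at most*
$$C\,n^{C_kL^{k/2}}\epsilon^{-C_0}.$$

### 3.1 A sampler based on noised energies

For a configuration $x$, define its half-noised profile, its profile, and its noised and shuffled law by
$$\nu_x=\frac1n\sum_i\varphi_s(\cdot-x_i),\qquad \rho_x=\nu_x*\varphi_s,\qquad P_x(y)=\frac1{n!}\sum_\pi\prod_i\varphi_t(y_i-x_{\pi(i)}).$$
By symmetry, $p_t=\int P_x\,\mu(dx)$. The next lemma compares $P_x$ with a product measure. It is a variant of a bound of Han & Niles-Weed (2024), proved by their method.

**Lemma 2.** *Let $M=\varphi_t(0)\le2^kL^{k/2}$ and $B=e(n+1)^M$. Then $\int P_x^2/\rho_x^{\otimes n}\le B$ for every $x$.*

A **profile buffer** is a list $\rho^1,\dots,\rho^N$ of positive densities on $\mathbb T$. It **$H$-covers** $x$ if $(1+\chi^2(\rho_x\|\rho^b))^n\le H$ for some $b$. It defines the proposal
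$$q=\frac1N\sum_{b=1}^N(\rho^b)^{\otimes n}.$$
Algorithm 2 draws $K$ points from $q$, resamples one with weights $e^{-\mathcal E_t}/q$, and denoises it. The average weight $\hat Z$ estimates $Z$.

**Proposition 3.** *Suppose that the configurations not $H$-covered have $\mu$-mass $\eta$. Let $W=B^2HN\epsilon^{-4}$ and $K=\lceil W\epsilon^{-2}\rceil$. Then Algorithm 2 samples within TV distance $7\epsilon+2\eta$ of $\mu$. For $0<\alpha\le\frac12$,*
$$\Pr\big(|\log\hat Z-\log Z|>\epsilon+2\alpha\big)\le\epsilon+(3\epsilon+2\eta)/\alpha .$$

Both proofs are in Appendix B. A net of all possible profiles gives a buffer of quasi-polynomial size (Appendix G). For polynomial size, we use the energy to locate the profiles that occur under $\mu$.

### 3.2 Bootstrapping the buffer

Partition $\mathbb T$ into $\kappa=\lceil42\sqrt{kL}\,\rceil^k$ equal cubes, called cells. A **kick** is a vector field $u:\mathbb T\to\mathbb R^k$ that is constant on each cell, so kicks form a space of dimension $k\kappa$.

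Let $\mathcal R$ be the set of convolutions of probability measures on $\mathbb T$ with $\varphi_s$. For $\nu\in\mathcal R$ and $U\sim\nu$, write
$$\|u\|_\nu^2=\mathbb E|u(U)|^2,\qquad \rho[\nu,u]=\text{law of }U+u(U)+\sqrt s\,\xi .$$
Let $\mathcal W_2$ denote the 2-Wasserstein distance. After noising, a kick can account for almost all of a small difference between two profiles.

**Lemma 4.** *There is $r_0=r_0(k,L)>0$ with the following property. If $\nu,\nu'\in\mathcal R$ and $\mathcal W_2(\nu,\nu')\le r\le r_0$, then there is a kick $u^*$ with $\|u^*\|_\nu\le r$ such that every kick $u$ satisfies*
$$\mathcal W_2(\rho[\nu,u],\,\nu'*\varphi_s)\le\|u-u^*\|_\nu+r/16 .$$

Algorithm 1 repeatedly applies a random kick, noises and denoises, and it halves the kick size after each round. We compare it with a noising and denoising chain started from $\mu$, which the algorithm never sees.

With probability at least $\frac12\,32^{-k\kappa}$, a round halves our bound on the distance between the two profiles. At most $\frac12\log_2n$ rounds bring that distance down to the sampling noise. One run therefore succeeds with inverse polynomial probability.

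**Proposition 5.** *There is $N\le Cn^{3k\kappa}\log(1/\epsilon)$ such that, for every $\mathcal E\in\mathcal F_n(L)$, the outputs of $N$ independent runs of Algorithm 1 $(n/\epsilon)$-cover all configurations outside a set of expected $\mu$-mass at most $2\epsilon$.*

Lemma 4 is proved in Appendix C. Proposition 5 and Theorem 1 are proved in Appendix D.

### 3.3 Learning the noised distribution vs. learning the clean one

We turn to Q2. The expensive part of the computation needs to be done only once.

**Corollary 6.** *Under the assumptions of Theorem 1, and within a time bound of the same form, one can compute configurations $x^1,\dots,x^{N'}$ such that $\hat p=\frac1{N'}\sum_bP_{x^b}$ satisfies $\mathrm{TV}(\hat p,p_t)\le\epsilon$ with probability at least $1-\epsilon$.*

Adding more noise gives the same accuracy for every $p_u$ with $u\ge t$. Increasing $L$ reaches any fixed $u>0$.

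To draw a new sample, pick a stored configuration, shuffle it, noise it and denoise it once. Given the buffer, such samples are independent. Each costs $\mathrm{poly}(d,L,1/\epsilon)$, with a degree that does not depend on $k$ or $L$. This last step still calls the true energy, and it has to.

**Theorem 7.** *Fix $k\ge1$ and $L\ge1$, and let $n$ be large. Suppose that, for every $\mathcal E\in\mathcal F_n(L)$, an algorithm evaluates $\mathcal E$ at most $Q$ times and then outputs a distribution $\hat\mu$ with $\mathrm{TV}(\hat\mu,\mu)\le1/200$ with probability at least $\frac12$. Then $Q\ge\exp(cn^{1/20})$.*

So no sampler trained on polynomially many evaluations can be accurate on the whole class without access to the energy at sampling time. Both proofs are in Appendix E.

## 4 Related works

**Neural and diffusion samplers.** We take the noised energy and the alternation between a buffer and a denoiser from OuYang et al. (2026) and Akhound-Sadegh et al. (2024). Equivariant Boltzmann generators go back to Köhler et al. (2020). These works do not bound the cost of training. The stationary noising and denoising chain is the proximal sampler of Lee et al. (2021).

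**Non-log-concave sampling.** For $L$-smooth targets on $\mathbb R^d$ with second moment $M_2$, He & Zhang (2025) show that the query complexity is $(LM_2/(d\epsilon))^{\Theta(d)}$. Their lower bound hides a well in a plateau, as does our Theorem 8. Huang et al. (2024) obtain quasi-polynomial complexity by assuming that all noised energies are smooth.

**Mean-field systems.** Kook et al. (2024) sample mean-field Gibbs measures under isoperimetry. Bauerschmidt et al. (2025) prove uniform log-Sobolev inequalities when a free energy projected on interaction modes is strongly convex. When the free energy has several local minimizers, Langevin dynamics takes exponential time; see the discussion in Leclerc & Monmarché (2026).

The closest algorithmic result is that of Koehler et al. (2022), who sample Ising models with a few outlying eigenvalues by searching over those directions. There the directions are read from a given interaction matrix. Here the energy is a black box, and symmetry and noise create the low-dimensional structure. We know of no published polynomial-time sampler for $\mathcal F_n(L)$.

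**Exchangeability.** On a finite alphabet, exchangeable models are tractable by enumerating occupation numbers (Niepert & Van den Broeck, 2014). Continuous energies need not depend only on finitely many such numbers. Han & Niles-Weed (2024) compare shuffled product measures with i.i.d. ones. They also bound the capacity of noisy permutation channels by a covering argument, of which our Appendix G(a) is an algorithmic version.

**Dissipative dynamics.** Following a trajectory by controlling finitely many modes is an idea from the theory of determining modes and exponential attractors (Foias & Prodi, 1967; Eden et al., 1994). Lemma 4 is a Wasserstein form of the squeezing property used there.

## 5 Optimality

Let
$$m(L)=\#\{\omega\in\mathbb Z^k\setminus\{0\}:4\pi^2|\omega|^2<L\}$$
count the nonzero Laplace eigenvalues of $\mathbb T$ below $L$. For $L>4\pi^2$ we have $m(L)\ge c_kL^{k/2}$.

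**Theorem 8.** *Fix $k$ and $L>4\pi^2$, and let $n$ be large. Sampling within TV distance $\frac14$ on $\mathcal F_n(L)$ requires at least*
$$c\,(\sqrt n/\log n)^{m(L)}$$
*queries. So does estimating $\log Z$ to within $1$ with probability $\frac34$. This holds even for $C^\infty$ energies with $\|\nabla^2\mathcal E\|\le L$ and queries that return all derivatives.*

For fixed $k$ and $L>4\pi^2$, both the time and the query complexity of $\frac14$-solving are therefore $n^{\Theta_k(L^{k/2})}$. The last result lets $L$ grow with $n$ and shows that symmetry is needed.

**Theorem 9.** *Fix $k$. There is $L_0=L_0(k)$ such that the following hold.*

*(a) If $1\le L\le n^{2/k}$, every $\mathcal E\in\mathcal F_n(L)$ can be $\epsilon$-solved in expected time $\exp\big(C_kL^{k/2}(\log n)^{1+k/2}\big)\epsilon^{-C_0}$.*

*(b) If $L_0\le L\le n^{2/k}$, sampling within TV distance $\frac14$ on $\mathcal F_n(L)$ requires $\exp(c_kL^{k/2})$ queries.*

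*(c) If permutation invariance is dropped, such sampling requires $\frac12e^{n/8}-1$ queries already for $L=L_0$.*

Up to logarithmic factors, symmetry thus gives subexponential sampling exactly when a cube of side $L^{-1/2}$ holds a growing number of particles on average. The proofs are in Appendices F and G.

## 6 Conclusion

For identical particles in a periodic box of fixed dimension, a fixed lower bound on curvature makes Boltzmann sampling and free energy computation polynomial. The degree of the polynomial has the order of Weyl's eigenvalue count. Noised distributions play an essential role: they can be learned in polynomial time in this class, and the clean distribution cannot.

**Limitations and future work.** Our constants are far too large for practical use. We analyse a new algorithm built from the ingredients of NEM, and make no claim about gradient training of NEM or BNEM. Singular potentials such as unsmoothed Lennard-Jones are outside our class. Smooth short-range potentials at fixed density have $L\gtrsim n^{2/k}$ after rescaling, where Theorem 9(b) shows that symmetry and curvature alone cannot help. Unbounded traps and the exact constant in the exponent are left open.

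# Appendix

## A Details of the algorithms

The following objects depend only on $(k,L)$.

- $a=\min\varphi_s>0$. Every density in $\mathcal R$ lies between $a$ and $\varphi_s(0)$.
- $C_1\ge1$ is the constant of Lemma 10 below.
- $C_2$ bounds $|\nabla\varphi_s|$ and $\|\nabla^2\varphi_s\|$.
- $C_3$ satisfies $\log(Bn^2/\epsilon^2)\le C_3\log(n/\epsilon)$ for all $n\ge2$ and $\epsilon\le\frac12$.
- $r_0\le\min\{1,a/(2C_2)\}$ is as in Lemma 4, and $r_j=2^{-j}r_0$.
- $\mathcal N\subset\mathcal R$ is a finite set of finite Gaussian mixtures that is $r_0$-dense in $(\mathcal R,\mathcal W_2)$.
- $\mathcal K$ is the set of mean-zero functions on $\mathbb T$ whose sup norm and Lipschitz constant are at most $C_2$.
- $\mathcal G\subset\mathcal K$ is a finite set of trigonometric polynomials that is $\vartheta$-dense in sup norm, where $128\vartheta^2C_1^2C_3=a$. It exists by the Arzelà–Ascoli theorem and Fejér approximation.

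Set $\Lambda=\log(Bn^2/\epsilon^2)$ and $\delta=C_1\sqrt{\Lambda/n}$. Let $J\ge0$ be the smallest integer with $r_J<8\delta$. Since $r_0\le1$ and $\delta\ge n^{-1/2}$, we have $2^J\le\sqrt n$.

**Algorithm 1 (one buffer entry).**

1. Draw $\nu^{(0)}$ uniformly from $\mathcal N$.
2. For $j=0,\dots,J-1$:
   - draw a kick $u$ uniformly from $\{\|u\|_{\nu^{(j)}}\le2r_j\}$;
   - draw $Y\sim\rho[\nu^{(j)},u]^{\otimes n}$;
   - draw $X$ from a law within TV distance $1/10$ of $D_Y$, and set $\nu^{(j+1)}=\nu_X$.
3. Draw $g$ uniformly from $\mathcal G$ and return $\rho=\nu^{(J)}*\varphi_s+r_Jg$.

The output integrates to one and lies between $a/2$ and a constant. It can be evaluated in time $Cn$ and sampled by rejection from the uniform law.

**Algorithm 2 (resampling with noised energies).**

1. Draw $y^1,\dots,y^K$ independently from $q$.
2. Compute estimates $\hat{\mathcal E}_i$ such that, with probability $1-\epsilon$, all of them are within $\epsilon$ of $\mathcal E_t(y^i)$.
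3. Set $\hat w_i=e^{-\hat{\mathcal E}_i}/q(y^i)$ and $\hat Z=\frac1K\sum_i\hat w_i$.
4. Choose $i$ with probability proportional to $\hat w_i$. Return $\log\hat Z$ and a sample within TV distance $\epsilon$ of $D_{y^i}$.

## B Proof of Lemma 2 and Proposition 3

**Proof of Lemma 2.** The Fourier coefficients of $\varphi_t$ are positive, so $\max\varphi_t=M$. Comparing the Gaussian sum with an integral gives $M\le(1+(2\pi t)^{-1/2})^k\le2^kL^{k/2}$.

Let $f_i=\varphi_t(\cdot-x_i)$ and $A_{ij}=\frac1n\int f_if_j/\rho_x$. The matrix $A$ is positive semidefinite and doubly stochastic, so its eigenvalues $\lambda_i$ lie in $[0,1]$. Since $f_i^2\le Mf_i$, we have $\operatorname{tr}A\le M$. Expanding the square gives
$$\int\frac{P_x^2}{\rho_x^{\otimes n}}=\frac{n^n}{n!}\operatorname{perm}A .$$

Let $\zeta$ be a circular complex Gaussian vector with covariance $A$. By Wick's formula and the AM–GM inequality,
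$$\operatorname{perm}A=\mathbb E\prod_i|\zeta_i|^2\le n^{-n}\,\mathbb E|\zeta|^{2n}.$$
For $0<z<1$,
$$\frac{\mathbb E|\zeta|^{2n}}{n!}\le z^{-n}\,\mathbb Ee^{z|\zeta|^2}=z^{-n}\prod_i(1-z\lambda_i)^{-1}\le z^{-n}(1-z)^{-M}.$$
The last step uses $-\log(1-z\lambda)\le-\lambda\log(1-z)$ for $\lambda\in[0,1]$. Take $z=n/(n+1)$. $\square$

**Proof of Proposition 3.** Suppose that $\rho^b$ covers $x$. Two applications of Cauchy–Schwarz, together with $(\rho^b)^{\otimes n}\le Nq$, show that every measurable set $A$ satisfies
$$P_x(A)\le\big(B\,\rho_x^{\otimes n}(A)\big)^{1/2}\le\big(B^2HN\,q(A)\big)^{1/4}.$$
Hence
$$x\text{ covered and }q(A)\le1/W\quad\Longrightarrow\quad P_x(A)\le\epsilon. \tag{1}$$

Let $w=p_t/q$. Markov's inequality gives $q(w>W)\le1/W$, so $p_t(w>W)\le\epsilon+\eta$.

Let $\bar w=\frac1K\sum_iw(y^i)$. We truncate as in Chatterjee & Diaconis (2018). Under $q$, the variable $w\mathbf 1_{w\le W}$ has variance at most $W$, and $w\mathbf 1_{w>W}$ has mean $p_t(w>W)$. Therefore
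$$\mathbb E|\bar w-1|\le\sqrt{W/K}+2(\epsilon+\eta)\le3\epsilon+2\eta. \tag{2}$$

For $0\le f\le1$,
$$\left|\frac{\sum_iw(y^i)f(y^i)}{\sum_iw(y^i)}-\frac1K\sum_iw(y^i)f(y^i)\right|\le|\bar w-1|,$$
and the second sum has mean $\int fp_t$. With exact weights, the selected point is thus within TV distance $3\epsilon+2\eta$ of $p_t$.

Outside an event of probability $\epsilon$, the estimated weights change each selection probability by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. This costs at most $2\epsilon$ in TV. The kernel $D$ maps $p_t$ to $\mu$, and approximating it costs $\epsilon$. The total is $7\epsilon+2\eta$.

Outside the same event, $|\log\hat Z-\log(Z\bar w)|\le\epsilon$. If $|\bar w-1|\le\alpha\le\frac12$, then $|\log\bar w|\le2\alpha$. Markov's inequality and (2) finish the proof. $\square$

## C Proof of Lemma 4

Choose random variables $U\sim\nu$ and $V\in\mathbb R^k$ with $U+V\sim\nu'$ and $\mathbb E|V|^2\le r^2$. On each cell, let $u^*$ be the conditional mean of $V$ given that $U$ lies in that cell. Set
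$$R=V-u^*(U),\qquad V_\tau=u^*(U)+\tau R\quad(0\le\tau\le1).$$
By orthogonality, $u^*(U)$, $R$ and $V_\tau$ all have $L^2$ norm at most $r$.

Using the same $U$ and $\xi$ shows that $\mathcal W_2(\rho[\nu,u],\rho[\nu,u^*])\le\|u-u^*\|_\nu$. It remains to treat $u=u^*$.

**Step 1: noise averages out $R$.** Let $Y=U+\sqrt s\,\xi$ modulo $\mathbb Z^k$. We claim that
$$\mathbb E\big|\mathbb E[R\mid Y]\big|^2\le r^2/400. \tag{3}$$
Lift $U$ to $[0,1)^k$. The left side can only increase if we condition instead on the cell of $U$ and on $\tilde Y=U+\sqrt s\,\xi\in\mathbb R^k$.

Work conditionally on one cell, so that $\mathbb ER=0$. Let $\gamma_z$ be the density of $\mathcal N(z,sI)$, and let $\bar\gamma=\mathbb E\gamma_U$. By Cauchy–Schwarz,
$$\mathbb E\big|\mathbb E[R\mid\tilde Y]\big|^2=\int\frac{|\mathbb E[R(\gamma_U-\bar\gamma)]|^2}{\bar\gamma}\le\mathbb E|R|^2\cdot\mathbb E\,\chi^2(\gamma_U\|\bar\gamma).$$
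Two points $z,z'$ of a cell satisfy $|z-z'|^2/s\le1/441$. Hence
$$\chi^2(\gamma_z\|\gamma_{z'})=e^{|z-z'|^2/s}-1\le1/400 .$$
Since $\chi^2$ is convex in its second argument, $\chi^2(\gamma_U\|\bar\gamma)\le1/400$. Averaging over cells proves (3).

**Step 2: transport.** Define
$$\rho_\tau(y)=\mathbb E\,\varphi_s(y-U-V_\tau),\qquad j_\tau(y)=\mathbb E[R\,\varphi_s(y-U-V_\tau)].$$
Then $\partial_\tau\rho_\tau+\operatorname{div}j_\tau=0$, $\rho_0=\rho[\nu,u^*]$ and $\rho_1=\nu'*\varphi_s$. The Benamou–Brenier formula (Villani, 2003) gives
$$\mathcal W_2(\rho_0,\rho_1)\le\sup_\tau\Big(\int|j_\tau|^2/\rho_\tau\Big)^{1/2}.$$

Define $\bar\rho$ and $\bar j$ by the same formulas with $V_\tau$ replaced by $0$. Then $\int|\bar j|^2/\bar\rho$ is the left side of (3). Pointwise,
$$|\rho_\tau-\bar\rho|\le C_2r,\qquad|j_\tau-\bar j|\le C_2\,\mathbb E\big[|R||V_\tau|\big]\le C_2r^2,\qquad\rho_\tau\ge a.$$
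It follows that
$$\Big(\int|j_\tau|^2/\rho_\tau\Big)^{1/2}\le\Big(1+\frac{C_2r}a\Big)^{1/2}\frac r{20}+\frac{C_2r^2}{\sqrt a}.$$
This is at most $r/16$ when $r_0$ is small enough. $\square$

The small density $a$ affects only $r_0$ and not the number of cells. This is why the exponent in Theorem 1 has order $L^{k/2}$.

## D Proof of Proposition 5 and Theorem 1

### D.1 The mean profile map

For $\rho\in\mathcal R$, draw $Y\sim\rho^{\otimes n}$ and $X\sim D_Y$. Set $\Phi(\rho)=\mathbb E\,\nu_X\in\mathcal R$.

**Lemma 10.** *There is $C_1=C_1(k,L)$ such that, for all $\rho,\rho'\in\mathcal R$ and $\lambda\ge1$,*

*(a) $\mathcal W_2(\Phi(\rho),\Phi(\rho'))\le2\,\mathcal W_2(\rho,\rho')$;*

*(b) $\Pr\big(\mathcal W_2(\nu_X,\Phi(\rho))>C_1\sqrt{\lambda/n}\big)\le e^{-\lambda}$.*

**Proof.** We use standard facts about the log-Sobolev inequality (LSI); see Bakry et al. (2014). It holds under strong log-concavity, survives bounded perturbations, and tensorizes. It implies Talagrand's transport inequality and sub-Gaussian concentration of Lipschitz functions.

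(a) The lifts of $D_y$ and $D_{y'}$ are $L$-strongly log-concave, and the logarithm of their ratio has gradient $2L(y-y')$. Talagrand's inequality and the LSI give
$$\mathcal W_2^2(D_y,D_{y'})\le L^{-2}|2L(y-y')|^2=4|y-y'|^2. \tag{4}$$
Couple $Y$ and $Y'$ optimally particle by particle, and then couple $X$ and $X'$ using (4). This gives $\frac1n\mathbb E|X-X'|^2\le4\mathcal W_2^2(\rho,\rho')$. Picking a common uniform index and adding common noise couples $\Phi(\rho)$ and $\Phi(\rho')$ at this cost.

(b) Densities in $\mathcal R$ are bounded above and below. So $\rho^{\otimes n}$ satisfies an LSI with a constant that depends only on $(k,L)$.

Let $f$ be 1-Lipschitz. By (4), the function $y\mapsto D_yf$ is 2-Lipschitz. Apply concentration first under $D_Y$ and then under $\rho^{\otimes n}$ to get
$$\mathbb E\,e^{\theta(f(X)-\mathbb Ef(X))}\le e^{C\theta^2}\qquad(\theta\in\mathbb R). \tag{5}$$

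For each $z$, the map $x\mapsto\nu_x(z)$ is $C_2/\sqrt n$-Lipschitz, so its variance is at most $C/n$. Consequently $F(x)=\|\nu_x-\Phi(\rho)\|_{L^2}$ has mean at most $C/\sqrt n$. It is also $C_2/\sqrt n$-Lipschitz. By (5), $F(X)\le C\sqrt{\lambda/n}$ with probability at least $1-e^{-\lambda}$.

Finally, for $\nu,\nu'\in\mathcal R$, Talagrand's inequality gives
$$\mathcal W_2^2(\nu,\nu')\le C\,\mathrm{KL}(\nu\|\nu')\le C\,\chi^2(\nu\|\nu')\le C\|\nu-\nu'\|_{L^2}^2/a .\qquad\square$$

### D.2 Proof of Proposition 5

**Step 1: the stationary chain follows $\Phi$.** Let
$$X^0\sim\mu,\qquad Y^j=X^j+\sqrt t\,\xi^j,\qquad X^{j+1}\sim D_{Y^j}.$$
Every $X^j$ has law $\mu$. Call a path $(x^0,\dots,x^J)$ *good* if
$$\mathcal W_2\big(\nu_{x^{j+1}},\Phi(\rho_{x^j})\big)\le\delta\qquad\text{for all }j<J.$$

Condition on $X^j=x$, and let $h(y)=D_y\{x':\mathcal W_2(\nu_{x'},\Phi(\rho_x))>\delta\}$. Both $\mathcal E$ and $\nu_{x'}$ are permutation invariant, so $h$ is too. By Lemmas 2 and 10(b),
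$$\mathbb E\,h(Y^j)=\int hP_x\le\Big(B\int h\,\rho_x^{\otimes n}\Big)^{1/2}\le(Be^{-\Lambda})^{1/2}=\frac\epsilon n.$$
Since $J\le n$, the path is good with probability at least $1-\epsilon$.

**Step 2: Algorithm 1 can follow any good path.** Fix a good path. Let $A_j$ be the event that $\mathcal W_2(\nu^{(j)},\nu_{x^j})\le r_j$. Then $\Pr(A_0)\ge1/|\mathcal N|$.

Suppose that $A_j$ holds with $j<J$, and let $u^*$ be given by Lemma 4. The ball of radius $r_j/16$ around $u^*$ lies inside the ball of radius $2r_j$ from which $u$ is drawn. So $u$ falls in it with probability $32^{-k\kappa}$. In that case $\tilde\rho=\rho[\nu^{(j)},u]$ satisfies $\mathcal W_2(\tilde\rho,\rho_{x^j})\le r_j/8$.

By Lemma 10(b), we next have $\mathcal W_2(\nu^{(j+1)},\Phi(\tilde\rho))\le\delta$ with conditional probability at least $1-e^{-1}-\frac1{10}>\frac12$. When both events occur, Lemma 10(a) and $r_j\ge8\delta$ give
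$$\mathcal W_2(\nu^{(j+1)},\nu_{x^{j+1}})\le\delta+2\cdot\frac{r_j}8+\delta\le r_{j+1}.$$
Using $2^J\le\sqrt n$, we obtain
$$\Pr(A_J)\ge|\mathcal N|^{-1}2^{-(5k\kappa+1)J}\ge|\mathcal N|^{-1}n^{-3k\kappa}.$$

**Step 3: the final correction.** On $A_J$, the function $(\nu_{x^J}-\nu^{(J)})*\varphi_s/r_J$ belongs to $\mathcal K$, because $\varphi_s$ and $\nabla\varphi_s$ are $C_2$-Lipschitz. With probability at least $1/|\mathcal G|$, the chosen $g$ is within $\vartheta$ of it. The output $\rho\ge a/2$ then satisfies
$$\chi^2(\rho_{x^J}\|\rho)\le\frac{2\vartheta^2r_J^2}a\le\frac{128\vartheta^2C_1^2\Lambda}{an}\le\frac{\log(n/\epsilon)}n .$$
So $\rho$ $(n/\epsilon)$-covers $x^J$.

One run therefore covers the endpoint of any fixed good path with probability at least $\pi_0=n^{-3k\kappa}/(|\mathcal N||\mathcal G|)$. Take $N=\lceil\pi_0^{-1}\log(1/\epsilon)\rceil$ runs, independent of the stationary chain. Then $X^J$ is uncovered with probability at most $\epsilon+(1-\pi_0)^N\le2\epsilon$. Since $X^J\sim\mu$, this probability is the expected uncovered mass. $\square$

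### D.3 Proof of Theorem 1

Run Algorithms 1 and 2 with accuracy parameter $\epsilon'=\epsilon^2/100$ and $H=n/\epsilon'$. Proposition 5 gives $\mathbb E\eta\le2\epsilon'$.

Average Proposition 3 over the buffer, with $\alpha=\epsilon/4$. The TV error is at most $11\epsilon'\le\epsilon$. The error in $\log Z$ exceeds $\epsilon$ with probability at most $\epsilon'+28\epsilon'/\epsilon\le\epsilon$.

The algorithm makes $NJ+K+1$ calls to the log-concave routines, and it samples and evaluates $q$ at $K$ points. Up to a factor $C$, its expected time is bounded by a fixed polynomial in $B$, $N$, $n$ and $1/\epsilon$. Both $M$ and $k\kappa$ are at most $C_kL^{k/2}$. $\square$

## E Proof of Corollary 6 and Theorem 7

**Proof of Corollary 6.** This is a soft-covering argument (Han & Verdú, 1993). By Proposition 5, some profile buffer has $\eta\le2\epsilon$. Fix one, with its $q$ and $W$, and set $W'=W/\epsilon$.

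Draw $X\sim\mu$ and $Y\sim P_X$. If $P_X(Y)>W'p_t(Y)$, then $P_X(Y)>Wq(Y)$ or $q(Y)>p_t(Y)/\epsilon$. The first event has probability at most $\eta+\epsilon$, by (1) and $q(P_x>Wq)\le1/W$. The second has probability at most $\epsilon$, by Markov's inequality. Hence
$$\Pr\big(P_X(Y)>W'p_t(Y)\big)\le4\epsilon.$$

For each $y$, the variable $P_X(y)\mathbf 1\{P_X(y)\le W'p_t(y)\}$ has variance at most $W'p_t(y)^2$. So $N'=\lceil W'/\epsilon^2\rceil$ exact independent samples from $\mu$ give
$$\mathbb E\|\hat p-p_t\|_1\le\sqrt{W'/N'}+8\epsilon\le9\epsilon.$$

Now use independent outputs of Theorem 1. Each can be coupled to an exact sample with failure probability $\epsilon$, which adds at most $2\epsilon$ to this expectation. Apply Markov's inequality and replace $\epsilon$ by $\epsilon^2/11$. $\square$

**Proof of Theorem 7.** We embed a random polytope of the kind used by Nazarov (2003) and Klivans et al. (2008). Write $|A|$ for the volume of $A\subset\mathbb T^n$. Set
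$$m=\lfloor n^{1/8}\rfloor,\qquad b=m^{1/5},\qquad\tau=b\sqrt m,\qquad N=\big\lfloor1/\Pr(\mathcal N(0,1)>b)\big\rfloor .$$
Let $\psi(z)=(\sqrt2\cos2\pi lz^{(1)})_{l=1}^m$, where $z^{(1)}$ is the first coordinate. Let $G(x)=n^{-1/2}\sum_i\psi(x_i)$.

**Step 1: many small disjoint regions.** For uniform $x$, the variable $|G|^2$ has mean $m$ and variance at most $2m+4m^2/n$. So $\big||G|^2/m-1\big|\le m^{-0.45}$ outside a set of volume $o(1)$.

Draw $v_1,\dots,v_N\sim\mathcal N(0,I_m)$ independently, and define the disjoint sets
$$A_j=\{x:\ v_j\cdot G(x)>\tau+1,\ \ v_l\cdot G(x)\le\tau\text{ for all }l\ne j\}.$$
For $x$ outside the exceptional set, both $\tau/|G|$ and $(\tau+1)/|G|$ equal $b+o(1/b)$. Each threshold is therefore exceeded with probability $(1+o(1))/N$. It follows that $\mathbb E\sum_j|A_j|\ge e^{-1}-o(1)$.

With probability $1-o(1)$, all $|v_j|^2\le2m$. We can thus fix vectors with this property and with $\sum_j|A_j|\ge\frac13$.

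The variable $v_j\cdot G$ is a sum of independent centred terms bounded by $2m/\sqrt n$, and its variance is at most $2m$. Bernstein's inequality gives $|A_j|\le e^{-b^2/5}$ for large $n$. Choose an index set $I$ with $\sum_{j\in I}|A_j|\in[\frac17,\frac16]$.

**Step 2: the energies.** For $S\subset I$, let
$$\mathcal E_S(x)=3\max\Big\{0,\ \max_{j\in S}\big(v_j\cdot G(x)-\tau\big)\Big\}.$$
Each function in the maximum has Hessian norm at most $Cm^3/\sqrt n=o(1)$. So $\mathcal E_S\in\mathcal F_n(L)$ for large $n$.

We have $\mathcal E_S\ge0$, and $\mathcal E_S=0$ on $A_j$ for $j\notin S$. Hence $Z_S\in[\frac16,1]$. On $A_j$, the density $\mu_S$ is at least $1$ if $j\notin S$, and at most $6e^{-3}<\frac12$ if $j\in S$. Therefore
$$\mathrm{TV}(\mu_S,\mu_{S'})\ge\tfrac14\sum_{j\in S\triangle S'}|A_j|.$$

**Step 3: counting.** Let $S$ be a uniform subset of $I$, and fix $S'$. The last sum has mean at least $1/14$. By Hoeffding's inequality, it is at most $1/25$ with probability at most $\exp(-ce^{b^2/5})$. By the triangle inequality, the same bound holds for the probability that a fixed $\hat\mu$ is within $1/200$ of $\mu_S$.

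Fix the algorithm's random choices. Each query has at most $N+1$ possible answers, so there are at most $(N+1)^Q$ possible outputs. Success with probability $\frac12$ requires
$$(N+1)^Q\exp(-ce^{b^2/5})\ge\tfrac12 .$$
Since $\log(N+1)\le b^2$ and $b^2\sim n^{1/20}$, the theorem follows. $\square$

## F Proof of Theorem 8

Let $m=m(L)$. Let $\psi:\mathbb T\to\mathbb R^m$ list real orthonormal eigenfunctions of $-\Delta$ for the eigenvalues in $(0,L)$. Let $\ell<L$ be the largest of these eigenvalues, and set $\beta=(L-\ell)/4$. Define
$$\Psi(x)=\frac1n\sum_i\psi(x_i),\qquad\Gamma(x)=\frac1n\sum_i\mathrm D\psi(x_i)\,\mathrm D\psi(x_i)^\top,$$
where $\mathrm D$ denotes the Jacobian. Then $\mathrm D\Psi\,\mathrm D\Psi^\top=\Gamma/n$. Under the uniform law, $\Gamma$ has a mean $\Gamma_0$ of norm $\ell$.

Fix a smooth $[0,1]$-valued function $\chi_0$ that equals $1$ near $\Gamma_0$ and is supported within distance $\beta$ of it. Set $\chi=\chi_0\circ\Gamma$. Then $|\nabla\chi|\le C/\sqrt n$ and $\|\nabla^2\chi\|\le C/n$.

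**Step 1: a flat landscape.** Let $A(\theta)=\log\int e^{\theta\cdot\psi}$, so that $\nabla^2A(0)=I$. For a small constant $\eta>0$, let
$$e^{F(x)}=\operatorname*{avg}_{|\theta|\le\eta}\ \exp\big(n\theta\cdot\Psi(x)-nA(\theta)\big).$$
This is a mixture of product probability densities. We have $|F|\le C\eta n$ and $|\nabla F|\le C\eta\sqrt n$.

Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance of $\theta$ given $x$. Then
$$\nabla^2F=\operatorname{blockdiag}_i\big(\bar\theta\cdot\nabla^2\psi(x_i)\big)+n^2\,\mathrm D\Psi^\top\Sigma\,\mathrm D\Psi .$$
The posterior is $(1-C\eta)n$-strongly log-concave on a ball. By the Brascamp–Lieb inequality, $\|\Sigma\|\le1/((1-C\eta)n)$. Hence $\|\nabla^2F\|\le C\eta+\|\Gamma\|/(1-C\eta)$.

Let $\mathcal E^0=-\chi F$. For small $\eta$, the product rule gives
$$\|\nabla^2\mathcal E^0\|\le\frac{\ell+\beta}{1-C\eta}+C\eta\le\ell+2\beta .$$
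Moreover, $\int e^{-\mathcal E^0}\le\int(1+e^F)=2$.

**Step 2: a hidden well.** Let $r=\log n/\sqrt n$. The set $\nabla A(\{|\theta|\le\eta/2\})$ contains a ball. It therefore has a $4r$-separated subset $\mathcal Z$ with $|\mathcal Z|\ge cr^{-m}$.

Fix a smooth $b:\mathbb R^m\to[0,1]$ that equals $1$ on the unit ball and has compact support in the open ball of radius $2$. For $z\in\mathcal Z$, set
$$\mathcal E^z=\mathcal E^0-m\log n\cdot b\big((\Psi-z)/r\big).$$
The added term has Hessian norm at most $C\log n/(nr^2)=o(1)$. So $\|\nabla^2\mathcal E^z\|\le L$ for large $n$. The term is supported in $O_z=\{|\Psi-z|<2r\}$, and these sets are disjoint.

Write $z=\nabla A(\theta_z)$. In the mixture $e^F$, the event $|\theta-\theta_z|\le n^{-1/2}$ has probability at least $cn^{-m/2}$. For such $\theta$, the mean of $\Psi$ is $z+O(n^{-1/2})$ and the mean of $\Gamma$ is $\Gamma_0+O(\eta)$. For small $\eta$ and large $n$, Chebyshev's inequality shows that $|\Psi-z|\le r$ and $\chi=1$ with probability at least $\frac12$. Thus
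$$\int_{O_z}e^{-\mathcal E^z}\ge cn^{m/2},\qquad\int_{O_z^c}e^{-\mathcal E^z}\le2 .$$
The Boltzmann distribution of $\mathcal E^z$ therefore gives $O_z$ mass $1-o(1)$.

**Step 3: the search.** Run an algorithm with at most $Q$ queries on $\mathcal E^0$ and on $\mathcal E^z$, with the same random choices. The runs agree until a query lands in $O_z$.

If the algorithm samples within TV distance $\frac14$, its run on $\mathcal E^0$ must query or output a point of $O_z$ with probability at least $\frac23$. Summing over $z$ gives $Q+1\ge\frac23|\mathcal Z|$.

The two values of $\log Z$ differ by more than $2$ for large $n$. If the algorithm estimates $\log Z$, the two runs must differ with probability at least $\frac12$. This gives $Q\ge\frac12|\mathcal Z|$. $\square$

## G Proof of Theorem 9

**(a)** We cover every profile. The Fourier coefficients satisfy $|\hat\rho_x(\omega)|\le e^{-\pi^2|\omega|^2/L}$, and $\varphi_s(0)\le2^kL^{k/2}\le2^kn$. For $\Omega=C_k\sqrt{L\log n}$,
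$$\sum_{|\omega|>\Omega}|\hat\rho_x(\omega)|\le e^{-\pi^2\Omega^2/(2L)}\varphi_s(0)\le\frac1{2n}.$$
There are $m\le C_k(L\log n)^{k/2}$ nonzero frequencies with $|\omega|\le\Omega$. Round the real and imaginary parts of their coefficients towards zero, to multiples of $1/(4mn)$. This gives a real trigonometric polynomial $g$ with mean one and $\|g-\rho_x\|_\infty\le1/n$. It belongs to an explicit list of at most $(8mn+1)^m$ polynomials.

All polynomials in the list have sup norm and Lipschitz constant at most $n^{C_k}$. Keep those with $g\ge-1/n$ on a grid of $n^{C_k}$ points, fine enough to force $g>-2/n$ everywhere. Put the densities $(g+2/n)/(1+2/n)$ in the buffer.

Each $\rho_x$ is at most $1+2/n$ times one of these densities. So the buffer $e^2$-covers every $x$, and $\log N\le C_kL^{k/2}(\log n)^{1+k/2}$. Apply Proposition 3 with $\eta=0$, as in Appendix D.3.

**(b)** Partition $\mathbb T$ into $m\le n$ equal cubes. Fix a smooth function with values in $[-1,1]$ and compact support in $(0,1)^k$, which takes each of the values $\pm1$ on a set of volume at least $v=v(k)>0$. Let $b_j$ be its rescaled copy in cube $j$. For signs $\sigma\in\{\pm1\}^m$, define
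$$z_j=\frac mn\sum_ib_j(x_i),\qquad F_\sigma=\frac1m\sum_j(\sigma_jz_j-\log\cosh z_j),\qquad\mathcal E_\sigma=-An\,(F_\sigma-\tfrac18)_+^3,$$
where $A=64(5+\log(4/v))$.

*Curvature.* The $b_j$ have disjoint supports, and $z\mapsto\sigma_jz-\log\cosh z$ is concave and 2-Lipschitz. Therefore
$$|\nabla F_\sigma|^2\le C_km^{2/k}/n,\qquad\nabla^2F_\sigma\preceq(C_km^{2/k}/n)\,I.$$
Also $F_\sigma\le\log2$. Hence $\nabla^2\mathcal E_\sigma\succeq-C_km^{2/k}I$. Take $m=\lfloor c_k\sqrt L\rfloor^k$ with $c_k\le1$ small. Then $m\le n$ and $\mathcal E_\sigma\in\mathcal F_n(L)$.

*Mass.* There are at most $4^n$ vectors of cube occupation numbers, and under the uniform law a balanced one is the most likely. Consider the configurations with balanced occupation in which every particle of cube $j$ has $b_j=\sigma_j$. They have volume at least $(v/4)^n$.

On these configurations $\sigma_jz_j\ge\frac12$ for all $j$, so $F_\sigma\ge\frac12-\log\cosh\frac12\ge\frac38$. Thus
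$$Z_\sigma\ge(v/4)^ne^{An/64}=e^{5n}.$$
The set $\{F_\sigma<\frac18\}$ has unnormalized mass at most $1$. Hence $\mu_\sigma(F_\sigma\ge\frac18)\ge0.99$.

*Search.* For fixed $x$ and uniform $\sigma$, we have $\mathbb E\,e^{mF_\sigma(x)}=1$. So $\Pr(F_\sigma(x)\ge\frac18)\le e^{-m/8}$.

Runs on $\mathcal E_\sigma$ and on the zero energy agree until a query has $F_\sigma\ge\frac18$. A sampler with $Q$ queries therefore outputs such a point with probability at most $(Q+1)e^{-m/8}$, on average over $\sigma$. Accuracy $\frac14$ forces $Q+1\ge\frac12e^{m/8}$. This proves (b) when $L_0$ is large enough.

**(c)** Let $b$ be the unscaled function from (b). For $\sigma\in\{\pm1\}^n$, set
$$F_\sigma(x)=\frac1n\sum_i\big(\sigma_ib(x_i)-\log\cosh b(x_i)\big),$$
and define $\mathcal E_\sigma$ as before. Then $\|\nabla^2\mathcal E_\sigma\|\le C_k$, which is at most $L_0$ after enlarging $L_0$. We have $F_\sigma\ge\frac38$ on a set of volume at least $v^n$, and $\mathbb E\,e^{nF_\sigma(x)}=1$ for every $x$. The argument of (b) gives $Q+1\ge\frac12e^{n/8}$. $\square$
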